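# A SIMPLE PROOF FOR LEARNING GAUSSIAN MIXTURES WITH A LIST ORACLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Learning-Augmented Learning of Gaussian Mixture Models* shows that a separated uniform mixture of $k$ Gaussians can be learned in time $\mathrm{poly}(dk/\varepsilon)$ when an oracle attaches a short list of possible labels to each sample. Its proof combines a sum-of-squares list decoder, a robust algorithm for refining a clustering, and a case analysis of parameter distance. We prove the theorem without any of the three. The only subroutine is a filter based on eigenvector computations, which we analyze in full and use twice. Its analysis rests on one Gaussian integration by parts, which locates the directions in which the target Gaussian is thin. Only classical inequalities are imported. The proof also allows every constant oracle error rate below $1$.

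## 1 INTRODUCTION

A Gaussian mixture model describes a population made of several normally distributed groups. The problem of recovering the groups from samples goes back to Pearson (1894), and its algorithmic study to Dasgupta (1999). Polynomial time suffices when the number $k$ of groups is fixed (Moitra & Valiant, 2010). When $k$ grows, statistical query algorithms in dimension $d$ have complexity $d^{\Omega(k)}$, even if the components barely overlap (Diakonikolas et al., 2017).

**Learning-augmented algorithms.** One way around such a barrier is to give the algorithm imperfect predictions (Mitzenmacher & Vassilvitskii, 2020). Anonymous (n.d.), which we call the *source paper*, does this with an oracle that proposes $\beta=\mathcal O(1)$ labels for each sample. Its proof is the only one we know of, and it has three main ingredients:

- the sum-of-squares list decoder of Ivkov & Kothari (2022), the main result of a sixty-page paper;
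- an algorithm of Diakonikolas et al. (2020) that turns a rough clustering into accurate estimates;
- comparisons in both directions between parameter distance and total variation distance, with separate mean, Frobenius and spectral cases, and an approximate transitivity property.

### 1.1 OUR CONTRIBUTIONS

We give a self-contained proof of the two main theorems of the source paper.

**List oracle.** We use the source paper's oracle, including its standing bounds on precision and recall (Definition 2.1). In the first theorem, every list contains the true label.

**Theorem 1.1.** *Suppose Gaussians $G_1,\dots,G_k$ on $\mathbb R^d$ satisfy $-\log(1-d_{\mathsf{TV}}(G_i,G_j))\ge c_0\log(k/\varepsilon)$ for $i\ne j$, where $c_0$ is a sufficiently large constant. From $n=\mathrm{poly}(dk/\varepsilon)$ samples of their uniform mixture and a $\beta$-list oracle, one can compute Gaussians $H_1,\dots,H_k$ in time $\mathrm{poly}(n)$ such that, with high probability and after reordering, $d_{\mathsf{TV}}(G_i,H_i)\le\varepsilon$ for all $i$. In particular,*
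$$d_{\mathsf{TV}}\Big(\frac1k\sum_i G_i,\ \frac1k\sum_i H_i\Big)\le\varepsilon .$$

We decode the points carrying each label and obtain $\mathcal O(k)$ rough candidates. Each candidate gets a *cell*, the region where its density exceeds that of every candidate it barely overlaps. The cell of a correct candidate contains almost exactly one cluster, so decoding that cell gives an accurate estimate. One test then removes the false estimates, because two Gaussian densities that nearly agree on a non-negligible set are close in total variation.

The decoder reweights the data until all low-degree polynomials have second moments bounded in terms of those of the fitted Gaussian. The fit can then fail in only one way: the target may be much thinner in some direction. Integration by parts shows that such a direction lies near a computable subspace of constant dimension. We search this subspace, discard the points outside a slab, and repeat.

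Parameter distance never appears. This also avoids a difficulty in Algorithm 3 of the source paper. That algorithm merges candidates up to parameter distance $\mathrm{poly}(k)$, although the hypothesis admits distinct components at parameter distance $\mathcal O(\log(k/\varepsilon))$.

**List oracle with errors.** The source paper allows a sufficiently small constant error rate. Our argument does not need the rate to be small.

**Theorem 1.2.** *Theorem 1.1 holds for a $\beta$-list oracle with any constant error rate $\alpha<1$.*

**Earlier ideas.** Decoding each label, clustering, and re-estimating is the plan of the source paper. Our decoder draws on several works.

- Filtering is due to Diakonikolas et al. (2016), and its branching form to Diakonikolas et al. (2018).
- Our step for quadratics is a version of the spectral algorithm of Diakonikolas et al. (2023), which controls relative Frobenius error but not thin directions.
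- Ivkov & Kothari (2022) alternate rough estimation with pruning and measure progress by the Paley–Zygmund inequality, as we do.
- Diakonikolas et al. (2017) and Chen et al. (2025) filter Hermite moments to reduce mean estimation to low dimension. The gradient matrix defining our subspace is the influence matrix of Diakonikolas et al. (2021).

Our final test uses Scheffé sets (Devroye & Lugosi, 2001). Chen & Kalavasis (2026) also exploit a second-moment bound on the log-likelihood ratio against rough candidates. They learn a density without separation or labels, in time that is not polynomial in $k$, and they use the Ivkov–Kothari decoder for general covariances. We have not found the treatment of thin directions in Lemma B.5 in earlier work.

## 2 MODEL

As in the source paper, covariances are positive definite. We identify a Gaussian with its density and assume $\varepsilon\le1/2$. Let $X$ consist of $n$ independent samples from $\frac1k\sum_iG_i$, and let $C_i\subseteq X$ be those drawn from $G_i$.

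**Definition 2.1** (List oracle). *A $\beta$-list oracle sees $X$ and gives each point a list of $\beta$ labels from $[k]$. Let $P_i$ be the set of points whose list contains $i$. The oracle has error rate $\alpha$ if, for a constant $b\ge1$ and all $i$,*
$$|P_i\cap C_i|\ge(1-\alpha)|C_i|\qquad\text{and}\qquad |P_i|\le b\,|C_i| .$$
*The lists are otherwise adversarial. If no error rate is mentioned, then $\alpha=0$.*

These are the source paper's recall and precision assumptions. Its Definition 2.4 does not print them. They are imposed in the paragraph before its Theorem 1.1, spelled out at the end of its Section 3, and needed in line 6 of its Algorithm 3.

Constants, including $c_0$ and the exponents of polynomials, may depend on the fixed oracle parameters. High probability means $1-1/\mathrm{poly}(k/\varepsilon)$. We count operations on real numbers, with eigendecomposition, elementary functions and Gaussian sampling as primitives.

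## 3 LIST ORACLES

For a distribution $G$, write $\|p\|_G=(\mathbb E_Gp^2)^{1/2}$. For a finite set $C$, write $\mathbb E_C$ for the average over $C$. A *quadratic* is a polynomial of degree at most $2$. We need the following property of the samples.

**Definition 3.1** (Typical set). *A subset of $\mathbb R^d$ is $\eta$-simple if it is an intersection of at most $1/\eta$ sets $\{q>0\}$ or $\{q\ge0\}$ with $q$ quadratic. A finite set $C$ is $(\eta,t)$-typical for $G$ if*

- *(T1) $\big||C\cap A|/|C|-G(A)\big|\le\eta$ for every $\eta$-simple set $A$;*
- *(T2) $|\mathbb E_Cp-\mathbb E_Gp|\le\eta\|p\|_G$ for every polynomial $p$ of degree at most $2t$.*

We construct the following decoder in Appendix B.

**Theorem 3.2** (List decoding). *For each $a\in(0,1/2]$ there are positive constants $N,t,\theta,\eta_0$ and a deterministic polynomial-time algorithm DECODE that maps any finite $S\subset\mathbb R^d$ to at most $N$ Gaussians, with the following guarantee. Suppose $C$ is $(\eta,t)$-typical for a Gaussian $G$, where $\eta\le\eta_0$, and $|S\cap C|\ge a\max(|S|,|C|)$. Then some output $Q$ satisfies:*

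1. *$G(A)\le2Q(A)^\theta$ and $Q(A)\le2G(A)^\theta$ for every Borel set $A$;*
2. *$d_{\mathsf{TV}}(G,Q)=\mathcal O(\xi^{1/4})$, where $\xi=\eta+|S\triangle C|/|C|$.*

We measure overlap by the affinity $\mathrm{aff}(G,H)=\int\sqrt{GH}$, a Gaussian integral with a closed form. By Cauchy–Schwarz,
$$1-d_{\mathsf{TV}}(G,H)=\int\min(G,H)\ \le\ \mathrm{aff}(G,H)\ \le\ \sqrt{2(1-d_{\mathsf{TV}}(G,H))}.\tag{1}$$

Apply Theorem 3.2 with $a=(1-\alpha)/(2b)$. For a sufficiently large constant $c$, set
$$\eta=(\varepsilon/k)^c,\qquad\rho=\eta^{1/5},\qquad\gamma=\frac{(\eta/2)^{1/\theta}}{Nk},\qquad\delta=(\varepsilon/k)^{c_0}.$$
Take $c_0$ large enough that $\delta\le1/20$ and $2\sqrt{2\delta^\theta}\le\gamma$. The separation hypothesis says that $\int\min(G_i,G_j)\le\delta$ for $i\ne j$. Finally, let $\nu(B)=\frac kn|X\cap B|$, so that each cluster has mass about $1$.

---

**Algorithm 1** Learning a mixture with a list oracle

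**Input:** Samples $X$ and label sets $P_1,\dots,P_k$

**Output:** $k$ Gaussians

1. Let $\mathcal L=\bigcup_i\mathrm{DECODE}(P_i)$. The *cell* of $Q\in\mathcal L$ is
$$\{x:\ Q(x)>Q'(x)\text{ for all }Q'\in\mathcal L\text{ with }\mathrm{aff}(Q,Q')\le\gamma\}.$$
2. Form all pairs $(A,H)$, where $A$ is a cell with $\nu(A)\ge1/2$ and $H\in\mathrm{DECODE}(X\cap A)$.
3. For every two pairs $(A,H)$ and $(A',H')$, possibly equal, define
$$B^+=A\cap A'\cap\{H>H'\},\qquad B^-=A\cap A'\cap\{H\le H'\}.$$
Estimate $H(B^\pm)$ to within $\rho$ by sampling from $H$. *Accept* $(A,H)$ if, for every $(A',H')$, each estimate is within $3\rho$ of the corresponding $\nu(B^\pm)$.
4. Output a maximal family of accepted Gaussians with pairwise affinities at most $1/2$.

---

Let $\mathcal E$ be the event that every $C_i$ is $(\eta,t)$-typical for $G_i$ and has size $(1\pm\eta)n/k$, and that all estimates in step 3 are accurate. The next three lemmas assume $\mathcal E$ and are proved in Appendix C.

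Theorem 3.2 with $S=P_i$ and $C=C_i$ gives a candidate $Q_i\in\mathcal L$ that satisfies conclusion 1 for $G_i$. Let $A_i$ be its cell. These cells separate the components, whatever else $\mathcal L$ contains.

**Lemma 3.3.** *The cells $A_1,\dots,A_k$ are disjoint, and $G_i(A_i)\ge1-\eta$ for all $i$.*

It follows that the second round of decoding finds every component.

**Lemma 3.4** (Completeness). *For each $i$, some pair $(A_i,H_i^*)$ with $d_{\mathsf{TV}}(G_i,H_i^*)\le\rho$ is accepted.*

These accurate pairs then expose the false ones.

**Lemma 3.5** (Soundness). *If $(A,H)$ is accepted, then $d_{\mathsf{TV}}(H,G_i)\le\varepsilon/20$ for some $i$.*

Step 4 therefore only removes duplicates, which gives Theorems 1.1 and 1.2.

## CONCLUSION

Learning a separated mixture with a list oracle takes one filter, used twice, and one test. We have not optimized the dependence on the oracle's constants. In particular, our constant $N$ is much larger than the list size of Ivkov & Kothari (2022).

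## REFERENCES

Anonymous. Learning-augmented learning of Gaussian mixture models. Manuscript, n.d.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

S. Chen and A. Kalavasis. Learning Gaussian mixture models using PSD density fitting. arXiv:2612.38154, 2026.

Z. Chen, S. Compton, D. Kane, and J. Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

S. Dasgupta. Learning mixtures of Gaussians. *FOCS*, 1999.

L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

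I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

I. Diakonikolas, S. Hopkins, D. Kane, and S. Karmalkar. Robustly learning any clusterable mixture of Gaussians. arXiv:2005.06417, 2020.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. arXiv:2102.05629, 2021.

I. Diakonikolas, D. Kane, J. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. arXiv:2305.00966, 2023.

M. Ivkov and P. Kothari. List-decodable covariance estimation. arXiv:2206.10942, 2022.

M. Mitzenmacher and S. Vassilvitskii. Algorithms with predictions. In *Beyond the Worst-Case Analysis of Algorithms*, 2020.

A. Moitra and G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. *FOCS*, 2010.

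R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

K. Pearson. Contributions to the mathematical theory of evolution. *Philosophical Transactions of the Royal Society A*, 185, 1894.

## A PRELIMINARIES

We use the following classical facts. See O'Donnell (2014) and, for (b), Carbery & Wright (2001).

**Fact A.1.** *Let $G=\mathcal N(\mu,\Sigma)$, let $p$ be a polynomial of degree at most $j$, and let $q$ be a quadratic.*

- *(a) (Hypercontractivity) $(\mathbb E_G|p|^r)^{1/r}\le(r-1)^{j/2}\|p\|_G$ for $r\ge2$. In particular, $\|p^2\|_G\le3^j\|p\|_G^2$.*
- *(b) (Anti-concentration) If $G(|q|\le s)\ge u>0$, then $\|q\|_G=\mathcal O(s/u^2)$, with an absolute constant.*
- *(c) (Poincaré) $\mathrm{Var}_G\,p\le\|\Sigma\|_{\mathrm{op}}\,\mathbb E_G|\nabla p|^2$.*
- *(d) (Hermite expansion) If $G=\mathcal N(0,I)$, then $\mathbb E_G|\nabla p|^2\le j\|p\|_G^2$ and $\mathbb E_G\|\nabla^2p\|_F^2\le j^2\|p\|_G^2$.*

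We also use Pinsker's inequality, $2d_{\mathsf{TV}}(G,H)^2\le\mathbb E_G\log(G/H)$, and the Paley–Zygmund inequality, $\Pr[Z\ge\frac14\mathbb EZ]\ge\frac9{16}(\mathbb EZ)^2/\mathbb EZ^2$ for $Z\ge0$.

**Lemma A.2.** *For constant $t$ and a suitable $n=\mathrm{poly}(dk/\eta)$, with probability at least $1-\eta$ every $C_i$ has size $(1\pm\eta)n/k$ and is $(\eta,t)$-typical for $G_i$.*

*Proof.* Chernoff bounds give the sizes. Conditioned on the sizes, each $C_i$ is an i.i.d. sample from $G_i$. The $\eta$-simple sets are intersections of at most $1/\eta$ halfspaces in $\mathcal O(d^2)$ monomial coordinates, so they have VC dimension $\mathrm{poly}(d/\eta)$. The Vapnik–Chervonenkis uniform convergence theorem gives (T1).

For (T2), let $(e_r)$ be an orthonormal basis, in $L^2(G_i)$, of the polynomials of degree at most $2t$. The sum $\sum_r(\mathbb E_{C_i}e_r-\mathbb E_{G_i}e_r)^2$ has expectation at most $(d+1)^{2t}/|C_i|$. By Cauchy–Schwarz, (T2) holds when this sum is at most $\eta^2$. Markov's inequality and a union bound finish the proof. $\square$

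## B LIST DECODING

This section proves Theorem 3.2. We choose constants $\kappa,B_1,B_2,K,\sigma,t$ in this order, each depending only on $a$ and the earlier ones, with $\kappa,B_2,K,t\ge2$. We then set $\eta_0=\min(a^2/16,\,3^{-t})$.

### B.1 THE ALGORITHM

The decoder explores a tree whose nodes are weight functions $w:S\to[0,1]$. The root is $w\equiv1$. Write $W=w/w(S)$ for the normalized weights. To *filter by* a score $\tau\ge0$ is to create the child $w\cdot(1-\tau/\tau_{\max})$, where $\tau_{\max}$ is the maximum of $\tau$ on the support of $w$.

---

**Algorithm 2** DECODE$(S)$, at a node $w$

1. If $S$ is empty, $w(S)<a|S|/2$, or $W$ has singular covariance, stop this branch. Otherwise let $Q$ be the Gaussian with the mean and covariance of $W$. Work in affine coordinates in which $Q=\mathcal N(0,I)$.
2. **If** some quadratic $q$ has $\|q\|_Q=1$ and $\|q\|_W>B_2$, let $m_-$ be least with $W(q\le m_-)\ge a/8$, and let $m_+$ be greatest with $W(q\ge m_+)\ge a/8$.
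   - If $m_+-m_-\le B_1$, filter by $(q-m_-)^2$.
   - Otherwise create two children, filtering by $\mathbf 1[q\le m_-]$ and by $\mathbf 1[q\ge m_+]$.
3. **Else if** for some $j\in[t]$ a polynomial $p$ of degree at most $j$ has $\|p\|_W>K^j\|p\|_Q$, filter by $p^2$.
4. **Else** output $Q$ and continue as follows.
   - Let $h$ be the polynomial of degree at most $t$ such that $\mathbb E_Q[hp]=\mathbb E_Wp$ for all $p$ of degree at most $t$.
   - Let $V$ be the span of the eigenvectors of $\mathbb E_Q[\nabla h\nabla h^\top]$ with eigenvalue greater than $1$.
   - Let $\mathcal Y$ be a $\sigma$-net, in $\|\cdot\|_Q$, of the functions $u\cdot x-s$ with $u\in V$, $|u|=1$ and $|s|\le\kappa$.
   - For each $y\in\mathcal Y$, create a child by filtering by $\mathbf 1[|y|\ge1/2]$.

---

By the choice of $Q$, quadratics have the same mean under $W$ and $Q$, and affine functions have the same norm.

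**Lemma B.1.** *On every input, DECODE runs in polynomial time and has $\mathcal O(1)$ outputs.*

*Proof.* At step 4 we have $\|h\|_Q^2=\mathbb E_Wh\le K^t\|h\|_Q$. By Fact A.1(d),
$$\dim V\le\mathbb E_Q|\nabla h|^2\le tK^{2t},$$
so the net can be taken of constant size. Each $y\in\mathcal Y$ has $\|y\|_W=\|y\|_Q\ge1$ and $\|y^2\|_W\le K^2\|y^2\|_Q\le3K^2\|y\|_W^2$. Paley–Zygmund gives
$$W(|y|\ge1/2)\ge\frac1{16K^4}.\tag{2}$$

Thus every filter by an indicator, in step 2 or step 4, removes a constant fraction of the weight. By step 1, a path contains $\mathcal O(1)$ such filters. Only these filters cause branching, and every output is followed by such a filter or ends its path. Hence there are $\mathcal O(1)$ leaves and $\mathcal O(1)$ outputs.

Every filter shrinks the support, so paths have length at most $|S|$. The work at a node is linear algebra in dimension at most $(d+1)^t$. In particular, the searches in steps 2 and 3 are eigenvalue problems. $\square$

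### B.2 SAFE FILTERS

Now assume the hypotheses of Theorem 3.2, and put $T=S\cap C$. Call a filter *safe* if $\mathbb E_W[\tau\mathbf 1_T]\le\frac a2\mathbb E_W\tau$. This says that at most an $a/2$ fraction of the removed weight comes from $T$. Call a node *good* if it is reached from the root by safe filters.

**Lemma B.2.** *At a good node, $W(T)\ge a/2$, the branch does not stop in step 1, and:*

- *(a) If $\deg p\le t$, then $\mathbb E_W[p^2\mathbf 1_T]\le\frac4a\|p\|_G^2$. Hence a score $\tau\le p^2$ is safe whenever $\|p\|_G^2\le\frac{a^2}8\mathbb E_W\tau$.*
- *(b) If a quadratic $q$ has $W(|q|>s)\le a/4$, then $\|q\|_G\le\kappa s$.*
- *(c) Every quadratic $q$ has $\|q\|_G\le\kappa\|q\|_W$.*

*Proof.* In total, $T$ has lost weight at most $\frac a2|S|\le|T|/2$. Therefore $w(S)\ge w(T)\ge\frac a2\max(|S|,|C|)$, which gives
$$W(T)\ge\frac a2\qquad\text{and}\qquad W(x)\le\frac2{a|C|}\quad\text{for all }x.$$
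By (T2) and Fact A.1(a), $\mathbb E_Cp^2\le(1+3^t\eta)\|p\|_G^2\le2\|p\|_G^2$. This proves (a).

In (b), the points of $T$ with $|q|\le s$ have $W$-mass at least $a/4$, so there are at least $a^2|C|/8$ of them. By (T1), $G(|q|\le s)\ge a^2/16$, and Fact A.1(b) gives $\|q\|_G=\mathcal O(s/a^4)$. By Markov's inequality this applies with $s=2\|q\|_W/\sqrt a$. So (b) and (c) hold for large $\kappa$.

By (c), no nonzero affine function vanishes on the support of $W$. Hence the covariance of $W$ is nonsingular. $\square$

At a good node, write $G=\mathcal N(\mu,\Sigma)$ in the current coordinates. Part (c), applied to linear functions, gives $|\mu|\le\kappa$ and $\|\Sigma\|_{\mathrm{op}}\le\kappa^2$.

**Lemma B.3.** *A good node that filters in step 2 has a good child.*

*Proof.* The entries of $\nabla q$ are affine. Fact A.1(c,d) and Lemma B.2(c) therefore give
$$\mathrm{Var}_G\,q\le\kappa^2\,\mathbb E_G|\nabla q|^2\le\kappa^4\,\mathbb E_Q|\nabla q|^2\le2\kappa^4 .$$

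Suppose $m_+-m_->B_1$. Then $\mathbb E_Gq\ge m_-+B_1/2$ or $\mathbb E_Gq\le m_+-B_1/2$. So one of the two indicators is at most $p^2$, where $p=2(q-\mathbb E_Gq)/B_1$. Its $W$-mean is at least $a/8$, while $\|p\|_G^2\le8\kappa^4/B_1^2$. By Lemma B.2(a), it is safe for large $B_1$.

Suppose instead $m_+-m_-\le B_1$. The $W$-mass of $\{q\notin[m_-,m_+]\}$ is at most $a/4$, so $\|q-m_-\|_G\le\kappa B_1$ by Lemma B.2(b). Since $|\mathbb E_Wq|=|\mathbb E_Qq|\le1$, we also have $\mathbb E_W(q-m_-)^2\ge\mathrm{Var}_W\,q\ge B_2^2-1$. The filter is thus safe for large $B_2$. $\square$

**Lemma B.4.** *At a good node that reaches step 3, $|\mu|+\|\Sigma-I\|_F\le R:=\kappa+\kappa^2+2\kappa B_2$. With $K=6(1+R)/a$, any filter made in step 3 is safe.*

*Proof.* Let $M=\Sigma+\mu\mu^\top-I$ and $q=x^\top Mx-\operatorname{tr}M$. Since step 2 did not apply,
$$\|M\|_F^2=\mathbb E_Gq\le\kappa\|q\|_W\le\kappa B_2\|q\|_Q=\sqrt2\,\kappa B_2\|M\|_F .$$
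Together with $|\mu|\le\kappa$, this proves the first claim.

Consider the differential operator $\Lambda=\mu\cdot\nabla+\frac12\langle\Sigma-I,\nabla^2\rangle$. Every polynomial $f$ satisfies $\mathbb E_Gf=\mathbb E_Q[e^\Lambda f]$. Indeed, for $f=e^{u\cdot x}$ both sides equal $e^{u\cdot\mu+u^\top\Sigma u/2}$, and we can compare Taylor coefficients in $u$.

If $\deg f\le m$, then $\|\Lambda f\|_Q\le Rm\|f\|_Q$ by Fact A.1(d), and $\deg\Lambda f\le m-1$. Summing the exponential series gives
$$|\mathbb E_Gf|\le\sum_{r=0}^m\binom mrR^r\|f\|_Q=(1+R)^m\|f\|_Q .$$
Take $f=p^2$ with $p$ as in step 3. By Fact A.1(a),
$$\|p\|_G\le(2+2R)^j\|p\|_Q\le(a/3)^j\|p\|_W\le(a/3)\|p\|_W.$$
So the filter is safe by Lemma B.2(a). $\square$

### B.3 THIN DIRECTIONS

The next lemma replaces the sum-of-squares argument. If $G$ is thin along $v$, then a steep but bounded step function along $v$ has a large average gradient under $W$. Integration by parts shows that the part of this gradient orthogonal to $V$ is bounded. Set $\sigma=a^3/(10^5\kappa K^2)$.

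**Lemma B.5.** *At a good node that reaches step 4, either $\Sigma\succeq\sigma^2I$ or there is a good child.*

*Proof.* Let $u\perp V$ be a unit vector, so that $\|\partial_uh\|_Q\le1$. Let $f$ be a polynomial of degree less than $t$. Gaussian integration by parts gives $\mathbb E_Q[\partial_u(hf)]=\mathbb E_Q[(u\cdot x)hf]$. By the definition of $h$ and Cauchy–Schwarz,
$$|\mathbb E_W\partial_uf|=\big|\mathbb E_W[(u\cdot x)f]-\mathbb E_Q[f\,\partial_uh]\big|\le\|f\|_W+\|f\|_Q .\tag{3}$$

Suppose $v^\top\Sigma v<\sigma^2$ for a unit vector $v$. Put $y_0=v\cdot(x-\mu)$, $L=a/(4\sigma)$ and $z=Ly_0$. Lemma B.2(a) gives $\mathbb E_W[z^2\mathbf 1_T]\le a/4$. Since $W(T)\ge a/2$, Markov's inequality yields $W(|z|\le1)\ge a/4$.

Our step function is $F(s)=\int_0^s(\sin r/r)^2\,dr$. It satisfies $|F|\le\pi/2$ and $F'\ge0$ everywhere, and $F'\ge1/2$ on $[-1,1]$. Hence
$$\mathbb E_WF'(z)\ge a/8 .$$

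We next replace $F$ by its Taylor polynomial $F_0$ of degree at most $t-1$ at $0$. The function $F'$ is the characteristic function of a sum of two independent uniform variables on $[-1,1]$, so $|F^{(t)}|\le2^{t-1}$. Thus $|F(z)-F_0(z)|$ and $|F'(z)-F_0'(z)|$ are at most $|2z|^j/j!$, with $j=t$ and $j=t-1$ respectively.

We have $\|z\|_Q\le2\kappa L$, and step 3 did not apply. By Fact A.1(a), each of the two errors therefore has norm at most
$$\frac{(4K\kappa L\sqrt{2j})^j}{j!}$$
under both $Q$ and $W$. This tends to $0$ as $j\to\infty$, and $K,\kappa,L$ do not depend on $t$. Fix $t$ so that it is at most $a/16$ for $j\in\{t-1,t\}$.

The polynomial $f=F_0(z)$ now satisfies $\|f\|_W,\|f\|_Q\le2$ and
$$\mathbb E_W\nabla f=\lambda v,\qquad\text{where }\lambda=L\,\mathbb E_WF_0'(z)\ge\frac{La}{16}=\frac{a^2}{64\sigma}.$$
By (3), $\lambda|u\cdot v|\le4$ for every unit $u\perp V$. So $v$ is within $256\sigma/a^2<1$ of $V$, and within twice that distance of a unit vector in $V$.

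Since $|v\cdot\mu|\le\kappa$, some $y\in\mathcal Y$ has $\|y-y_0\|_W=\|y-y_0\|_Q\le513\sigma/a^2$. By Lemma B.2(c),
$$\|y\|_G\le\sigma+\frac{513\kappa\sigma}{a^2}\le\frac a{100K^2}.$$
The score $\mathbf 1[|y|\ge1/2]$ is at most $(2y)^2$. By (2) and Lemma B.2(a), it is safe. $\square$

### B.4 PUTTING THINGS TOGETHER

**Proof of Theorem 3.2.** Lemma B.1 bounds the running time and the list size. Start at the root and move to a good child for as long as one exists. By Lemmas B.2–B.5, we stop at a good node that outputs $Q=\mathcal N(0,I)$, where
$$\Sigma\succeq\sigma^2I\qquad\text{and}\qquad|\mu|+\|\Sigma-I\|_F\le R .$$

The function $\ell=\log(G/Q)$ is a quadratic with $\nabla\ell=\Sigma^{-1}((\Sigma-I)x+\mu)$. By Fact A.1(c), $\mathrm{Var}_Q\,\ell\le R^2/\sigma^4$. Put $m=\mathbb E_Q\ell$. Relative entropy is nonnegative, so $m\le0\le\mathbb E_G\ell$, and
$$|m|\le\mathbb E_G[\ell-m]\le\kappa\|\ell-m\|_W\le\kappa B_2\|\ell-m\|_Q=\mathcal O(1).$$
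Hence $\|\ell\|_Q$, and with it $\|\ell\|_W$ and $\|\ell\|_G$, is at most some constant $R'$.

*Conclusion 1.* Under both $G$ and $Q$, Fact A.1(a) gives $\mathbb E|\ell|^r\le(rR')^r$ for integers $r\ge1$. Thus $\mathbb Ee^{s|\ell|}\le2$ for $s=1/(2eR')$. With $\theta=s/(1+s)$, Hölder's inequality gives
$$G(A)=\mathbb E_G\big[(\mathbf 1_Ae^{-\ell})^\theta e^{\theta\ell}\big]\le Q(A)^\theta\,(\mathbb E_Ge^{s\ell})^{1-\theta}\le2Q(A)^\theta .$$
The same argument applies with $G$ and $Q$ exchanged.

*Conclusion 2.* Safe filters remove no more weight from $T$ than from $S\setminus C$. Extending $w$ by zero, we get $\sum_x|w(x)-\mathbf 1_C(x)|\le|S\triangle C|$. So $W$ is within $2\xi$ in $\ell_1$ of the uniform distribution on $C$. By Cauchy–Schwarz,
$$|\mathbb E_C\ell-\mathbb E_W\ell|\le\sqrt{2\xi}\,\big(\mathbb E_C\ell^2+\mathbb E_W\ell^2\big)^{1/2}=\mathcal O(\sqrt\xi).$$
Now $\mathbb E_W\ell=m\le0$, and $\mathbb E_G\ell\le\mathbb E_C\ell+\eta R'$ by (T2). Therefore $\mathbb E_G\ell=\mathcal O(\sqrt\xi)$, and Pinsker's inequality finishes the proof. $\square$

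## C MISSING PROOFS FROM SECTION 3

Recall that $\eta=(\varepsilon/k)^c$ and $\rho=\eta^{1/5}$. All numerical inequalities below hold once the constant $c$ is large enough. In particular, $\eta\le\eta_0$ and $2Nk+1\le1/\eta$, so all cells and all sets $B^\pm$ are $\eta$-simple.

**Proof of Lemma 3.3.** For $i\ne j$, let $E=\{G_i>G_j\}$. Then $G_j(E)+G_i(E^c)\le\delta$. Cauchy–Schwarz on $E$ and on $E^c$, followed by Theorem 3.2(1), gives
$$\mathrm{aff}(Q_i,Q_j)\le\sqrt{Q_j(E)}+\sqrt{Q_i(E^c)}\le2\sqrt{2\delta^\theta}\le\gamma .$$
So $Q_i>Q_j$ on $A_i$ and $Q_j>Q_i$ on $A_j$, and the two cells are disjoint.

If $\mathrm{aff}(Q_i,Q')\le\gamma$, then $\{Q_i\le Q'\}$ has $Q_i$-mass at most $\gamma$ by (1). A union bound over $\mathcal L$ gives $Q_i(A_i^c)\le Nk\gamma$. Hence $G_i(A_i^c)\le2(Nk\gamma)^\theta=\eta$. $\square$

**Proof of Lemma 3.4.** Call a sample *stray* if it lies in $C_j\setminus A_j$ for some $j$. By Lemma 3.3 and (T1), at most $2\eta n$ samples are stray. The cells $A_j$ are disjoint, so every point of $(X\cap A_i)\triangle C_i$ is stray. This set therefore has at most $4k\eta|C_i|$ points.

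It follows that $\nu(A_i)\ge1/2$ and that Theorem 3.2 applies with $S=X\cap A_i$ and $C=C_i$. It gives an output $H_i^*$ with $d_{\mathsf{TV}}(G_i,H_i^*)=\mathcal O((k\eta)^{1/4})\le\rho$.

For an $\eta$-simple set $B\subseteq A_i$, the size of $C_i$, (T1) and the bound on strays give $|\nu(B)-G_i(B)|\le2\eta+2k\eta\le\rho$. Hence
$$|\nu(B)-H_i^*(B)|\le2\rho .\tag{4}$$
Every set on which $(A_i,H_i^*)$ is tested has this form, so the pair is accepted. $\square$

**Proof of Lemma 3.5.** We have $\nu(A)\ge1/2$, and the strays have $\nu$-mass at most $2k\eta\le1/6$. So $\nu(A\cap A_i)\ge1/(3k)$ for some $i$.

Consider the test of $(A,H)$ against $(A_i,H_i^*)$. Its sets $B^\pm$ partition $A\cap A_i$, and acceptance implies $|H(B^\pm)-\nu(B^\pm)|\le4\rho$. The difference $H-H_i^*$ has constant sign on each of the two sets. With (4), we obtain
$$H(A\cap A_i)\ge\frac1{3k}-8\rho\ge\frac1{4k}\qquad\text{and}\qquad\int_{A\cap A_i}|H-H_i^*|\le12\rho .$$
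By Markov's inequality, $|H_i^*/H-1|\le96k\rho\le1/2$ on a set of $H$-mass at least $1/(8k)$. On that set, the quadratic $\log(H/H_i^*)$ has absolute value at most $192k\rho$. Fact A.1(b) gives
$$\|\log(H/H_i^*)\|_H=\mathcal O(k^3\rho).$$
By Pinsker's inequality, $d_{\mathsf{TV}}(H,G_i)\le\mathcal O(\sqrt{k^3\rho})+\rho\le\varepsilon/20$. $\square$

**Proof of Theorems 1.1 and 1.2.** Algorithm 1 makes $\mathcal O(k)$ calls to DECODE and estimates $\mathcal O(k^2)$ probabilities. Use $\mathrm{poly}(k/\eta)$ simulated points for each estimate. By Lemma A.2 and Hoeffding's inequality, $\Pr[\mathcal E]\ge1-2\eta$ for a suitable $n=\mathrm{poly}(dk/\varepsilon)$, and the running time is $\mathrm{poly}(n)$. Typicality is uniform over sets and polynomials, so the oracle's answers may depend arbitrarily on $X$.

Assume $\mathcal E$. By Lemma 3.5, every accepted Gaussian is within $\varepsilon/20$ of some component. By Lemma 3.4, every component has such a Gaussian.

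Two accepted Gaussians near the same component have affinity at least $1-\varepsilon/10>1/2$, by (1). Two near different components have affinity at most $\sqrt{2(\delta+\varepsilon/10)}\le\sqrt{1/5}<1/2$. So step 4 keeps exactly one Gaussian for each component. The bound for the mixtures follows from the triangle inequality. $\square$
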